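# Sharp iteration-complexity of an adaptive line-search-free multiobjective gradient method and a flexible variant without logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adaptive multiobjective gradient (AMG) method of Gonçalves, Grapiglia and Melo for objectives with $L$-Lipschitz gradients. When one objective is bounded below, their flexible variant is known to reach an $\varepsilon$-approximate Pareto critical point in $\mathcal O(\varepsilon^{-2}\log^3\varepsilon^{-1})$ iterations. We improve this to $\mathcal O(\varepsilon^{-2}\log^2\varepsilon^{-1})$. If the method is allowed to reset its stepsize above $2/L$, then the new bound is attained, including its leading constant, by an admissible reset rule on biobjective problems. For convex problems with a bounded initial level set, we show that both variants of AMG can need $\Omega(\varepsilon^{-2})$ iterations when the nominal initial stepsize exceeds $2/L$. We then propose a variant that permits repeated stepsize increases within a budget and uses neither function values nor a line search. For every choice of its parameters, its complexity is $\mathcal O(\varepsilon^{-2})$ in the above nonconvex setting and $\mathcal O(\varepsilon^{-1})$ in the above convex setting, and it converges linearly for strongly convex objectives.

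**Keywords:** Adaptive gradient method; iteration-complexity; lower bound; Pareto optimality; multiobjective problem.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}F(x):=(F_1(x),\dots,F_m(x)),\tag{1}$$

where each $F_j$, $j\in\mathcal J:=\{1,\dots,m\}$, has an $L$-Lipschitz gradient on $\mathbb R^n$. Many methods for (1) move along the steepest descent direction of Fliege and Svaiter [5]. A point is called $\varepsilon$-approximate Pareto critical when this direction has norm at most $\varepsilon$. The stepsize is usually computed from $L$, which is rarely known, or by a line search, which evaluates the objectives at every trial point.

Adaptive stepsizes avoid both requirements. For $m=1$, AdaGrad [4, 14] and AdaGrad-Norm [19] shrink the stepsize according to the gradients seen so far. Grapiglia and Stella [7] proposed and analyzed a trust-region rule of this type that also allows increases. Gonçalves, Grapiglia and Melo [6] carried these ideas to (1) with their AMG method. Its stepsize is $\eta/b_{k+1}$, where $b_k\ge b_{\min}$. In the conservative variant, $b_k$ only grows. In the flexible variant, it is reset whenever the norm of the direction has dropped by a factor $\alpha\in(0,1)$.

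The main theorem of [6] assumes that one objective is bounded below. It gives the bound $\mathcal O(\varepsilon^{-2})$ for the conservative variant and $\mathcal O(\varepsilon^{-2}\log^3\varepsilon^{-1})$ for the flexible one, which performed best in the experiments of that paper. For convex problems, [6, Theorem 15] gives an $\mathcal O(\varepsilon^{-1})$ bound for a merit function, but only for the conservative variant and only if $b_1\ge\eta L$.

De Santis, Eichfelder and Porcelli [3] independently obtained the $\mathcal O(\varepsilon^{-2})$ bound for the conservative rule. Hoai and Yen [9] build stepsizes from gradient differences. They show that the objective values decrease from some iteration on, and they derive rates for convex and strongly convex problems. Jiang [10] uses function values to estimate $L$ and takes nonincreasing stepsizes. The rates in [10] are counted from the last iteration at which the estimate fails, and their constants depend on the level set at that iteration.

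We ask whether the logarithms and the condition $b_1\ge\eta L$ in [6] are necessary, and obtain three answers.

(i) Under the assumptions of [6], flexible AMG needs at most

$$(1+o(1))\left(\frac{\gamma}{\log(1/\alpha)}\right)^2\frac{\log^2(1/\varepsilon)}{\varepsilon^2}$$

iterations if $b_{\min}<\beta:=\eta L/2$, where $\gamma=\beta\log(\beta/b_{\min})-\beta+b_{\min}$. For the rule that resets to $b_{\min}$, this is the exact worst case, leading constant included. If $b_{\min}\ge\beta$, the complexity is $\mathcal O(\varepsilon^{-2})$. See Theorems 5 and 7.

(ii) If $b_0<\eta L/2$, both variants can need $\Omega(\varepsilon^{-2})$ iterations on convex biobjective problems whose initial level sets have uniformly bounded diameter. This holds for the criticality measure and for the merit function (Theorem 8).

(iii) A modified method, in which stepsize increases are paid from a budget, avoids both losses for every choice of its parameters. It has complexity $\mathcal O(\varepsilon^{-2})$ under the nonconvex assumptions of [6], which is the optimal dimension-free order in $\varepsilon$ [1]. For convex problems with a bounded initial level set, it has complexity $\mathcal O(\varepsilon^{-1})$ in both measures. For strongly convex objectives, it converges linearly. The bounds are explicit and hold from the first iteration (Theorems 9 and 11).

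Section 2 collects the tools we need, and Section 3 states the two methods. Sections 4 and 5 analyze AMG and the new method, respectively. Section 6 concludes.

## 2 Preliminaries

Here we recall the two optimality measures and an interpolation theorem. We write $a_+:=\max\{a,0\}$ and $\log_+a:=(\log a)_+$. Inequalities between vectors are componentwise, and $\mathcal L(x):=\{y:F(y)\le F(x)\}$.

The steepest descent direction $d_{SD}(x)$ is the negative of the element of least norm in $\operatorname{conv}\{\nabla F_j(x):j\in\mathcal J\}$. It vanishes exactly at Pareto critical points [5]. By the projection theorem, $d=d_{SD}(x)$ if and only if

$$-d\in\operatorname{conv}\{\nabla F_j(x):j\in\mathcal J\}\quad\text{and}\quad\langle\nabla F_j(x),d\rangle\le-\|d\|^2\quad\forall j\in\mathcal J.\tag{2}$$

The merit function of Tanabe, Fukuda and Yamashita [17] is

$$u(x):=\sup_{z\in\mathbb R^n}\min_{j\in\mathcal J}\{F_j(x)-F_j(z)\}.$$

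It is nonnegative and vanishes exactly at weakly Pareto optimal points. For a starting point $x^0$, we consider two settings.

**A1.** $u(x^0)\le\Delta<\infty$.

**A2.** Every $F_j$ is convex and $\operatorname{diam}\mathcal L(x^0)\le D<\infty$.

If some $F_j$ is bounded below, as in [6], then A1 holds with $\Delta=F_j(x^0)-\inf F_j$. The following facts are standard.

**Lemma 1** Let $x,y\in\mathbb R^n$ and $d=d_{SD}(x)$.

(a) If $F_j(y)\le F_j(x)+e$ for all $j$ and some $e\in\mathbb R$, then $u(y)\le u(x)+e$.

(b) $F_j(x+td)\le F_j(x)-t\|d\|^2+\frac L2t^2\|d\|^2$ for all $j$ and $t>0$. Moreover, $\|d\|^2\le2Lu(x)$.

(c) $\|d_{SD}(y)\|\le\|d\|+\max_j\|\nabla F_j(y)-\nabla F_j(x)\|$.

(d) If every $F_j$ is convex and $\mathcal L(x)$ is bounded, then $u(x)\le\operatorname{diam}\mathcal L(x)\,\|d\|$. If every $F_j$ is $\mu$-strongly convex, then $u(x)\le\|d\|^2/(2\mu)$.

*Proof* Item (a) follows from the definition of $u$. The first part of (b) is the descent lemma combined with (2). For the second part, take $t=1/L$ and use (a) and $u\ge0$.

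Write $d=-\sum_j\lambda_j\nabla F_j(x)$ with $\lambda$ in the unit simplex. Then $\|d_{SD}(y)\|\le\|\sum_j\lambda_j\nabla F_j(y)\|$, which gives (c). For (d), with $\mu=0$ in the convex case,

$$\min_j\{F_j(x)-F_j(z)\}\le\sum_j\lambda_j(F_j(x)-F_j(z))\le\langle d,z-x\rangle-\frac\mu2\|z-x\|^2.$$

Take the supremum over $z$, noting that the left side is negative outside $\mathcal L(x)$. □

By (b) and (d), A2 implies A1 with $\Delta=2LD^2$. For the nonconvex lower bound we use the following known theorem.

**Lemma 2** ([20]; [18, Theorem 3.10]) Suppose that finitely many triples $(x^i,g^i,f_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy, for all $i,j$,

$$\Big|f_j-f_i-\tfrac12\langle g^i+g^j,x^j-x^i\rangle\Big|\le\frac L4\|x^j-x^i\|^2-\frac1{4L}\|g^j-g^i\|^2.\tag{3}$$

Then some $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient satisfies $f(x^i)=f_i$ and $\nabla f(x^i)=g^i$ for all $i$.

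## 3 Two adaptive line-search-free multiobjective gradient methods

We first recall the method of [6].

**Algorithm 1: AMG method.**

(0) Choose $x^0$, $\omega_0>0$, $b_{\max}\ge b_0\ge b_{\min}>0$, $\alpha\in[0,1)$ and $\eta>0$. Set $k=0$.

(1) Compute $d^k:=d_{SD}(x^k)$, and stop if $d^k=0$.

(2) With $\hat b_k\in[b_{\min},\min\{b_k,b_{\max}\}]$, set

$$(b_{k+1},\omega_{k+1})=\begin{cases}(\hat b_k,\|d^k\|),&\text{if }k\ge1\text{ and }\|d^k\|\le\alpha\omega_k,\\ \big(\sqrt{b_k^2+\|d^k\|^2},\,\omega_k\big),&\text{otherwise.}\end{cases}\tag{4}$$

(3) Set $t_k:=\eta/b_{k+1}$ and $x^{k+1}:=x^k+t_kd^k$. Increase $k$ by one and go to (1).

Iteration $k$ is *flexible* in the first case of (4) and *conservative* in the second. A *reset rule* is any deterministic way of selecting $\hat b_k$ from the parameters and from the iterates and gradients computed so far.

Our variant keeps the test in (4), but uses it to renew a budget $c$ for long steps.

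**Algorithm 2: Budgeted AMG method.**

(0) Choose $x^0$, $\alpha\in(0,1)$ and $b_0,\eta,\rho>0$. Set $\ell_0=0$ and $k=0$.

(1) Compute $d^k:=d_{SD}(x^k)$. If $k\ge1$, set

$$\ell_k:=\max\left\{\ell_{k-1},\ \max_{j\in\mathcal J}\frac{\|\nabla F_j(x^k)-\nabla F_j(x^{k-1})\|}{\|x^k-x^{k-1}\|}\right\}.$$

(2) Set $b_{k+1}:=\sqrt{b_k^2+\|d^k\|^2}$ and $\tau_k:=1/\max\{b_{k+1}/\eta,\,4\ell_k\}$. Stop if $d^k=0$.

(3) If $k=0$ or $\|d^k\|\le\alpha\omega_k$, set $\omega_{k+1}:=\|d^k\|$ and $c\leftarrow\rho^2\|d^k\|^2$ (a *renewal*). Otherwise set $\omega_{k+1}:=\omega_k$.

(4) Either set $t_k:=\tau_k$ (a *short step*), or choose any $t_k>\tau_k$ with $t_k^2\|d^k\|^2\le c$ and set $c\leftarrow c-t_k^2\|d^k\|^2$ (a *long step*).

(5) Set $x^{k+1}:=x^k+t_kd^k$. Increase $k$ by one and go to (1).

**Remark 1** (a) Both methods evaluate one Jacobian per iteration, never evaluate $F$, and never reject a step.

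(b) Long steps may be proposed by any heuristic. At each renewal, every stepsize in $(\tau_k,\rho]$ is available. Thus, with $\rho\ge\eta/b_{\min}$, Algorithm 2 can raise its stepsize as high as Algorithm 1 can. The budget limits how long it stays there.

(c) Estimating $L$ by gradient differences is the idea of [13], used for (1) in [9]. Taking a running maximum of the estimates is the auto-conditioning of [11], used for (1) in [10].

For either method, let $s^k:=x^{k+1}-x^k$ and

$$T(\varepsilon):=\inf\{k:\|d^k\|\le\varepsilon\},\qquad T_u(\varepsilon):=\inf\{k:u(x^k)\le\varepsilon\}.$$

Asymptotic statements refer to $\varepsilon\to0$, with $L$, $\Delta$, $D$ and the parameters of the method fixed.

## 4 Iteration-complexity analysis of Algorithm 1

We begin with matching upper and lower bounds for nonconvex problems, and then give a lower bound for convex ones. Let $\beta:=\eta L/2$. For $a,b>0$, define

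$$\varphi_a(b):=\frac{\eta(a-b)}{b^2},\qquad\gamma(a,b):=\begin{cases}a\log(a/b)-a+b,&b<a,\\0,&b\ge a.\end{cases}$$

The function $(\varphi_a)_+$ is nonincreasing, and

$$\int_b^\infty2y\,\varphi_a(y)_+\,dy=2\eta\gamma(a,b).\tag{5}$$

In particular, $\gamma(a,b)>0$ for $b<a$. By Lemma 1(a) and (b),

$$u(x^{k+1})\le u(x^k)+\varphi_\beta(b_{k+1})\|d^k\|^2.\tag{6}$$

### 4.1 Nonconvex case

Assume A1. Fix $\varepsilon>0$ and an integer $K$ with $1\le K\le T(\varepsilon)$. Let $k_1<\dots<k_N$ be the flexible iterations among $0,\dots,K-1$, and put $k_0:=-1$ and $k_{N+1}:=K$. The conservative iterations form the possibly empty cycles

$$I_i:=\{k_i+1,\dots,k_{i+1}-1\},\qquad i=0,\dots,N.$$

Let $w_0:=\omega_0$ and $w_i:=\|d^{k_i}\|$ for $1\le i\le N$. By (4), $\omega_k=w_i$ for $k\in I_i$, and $w_{i+1}\le\alpha w_i$. Define

$$N_\varepsilon:=\frac{\log_+(\omega_0/\varepsilon)}{\log(1/\alpha)},\qquad H_\varepsilon:=\Delta+2\eta\gamma(\beta,b_{\min})(N_\varepsilon+1)+\frac{\eta\beta\alpha^2\omega_0^2}{(1-\alpha^2)b_{\min}^2},$$

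with $N_\varepsilon:=0$ if $\alpha=0$. Finally, let

$$P_i:=\sum_{k\in I_i}\big(-\varphi_\beta(b_{k+1})\big)_+\|d^k\|^2$$

be the sum of the decreases that (6) guarantees during cycle $i$. Our first lemma bounds these decreases over all cycles together.

**Lemma 3** We have $N\le N_\varepsilon$, $\ \sum_{i=0}^NP_i\le H_\varepsilon$, and $\|d^k\|^2\le2LH_\varepsilon$ for all $k<K$.

*Proof* If $N\ge1$, then $\varepsilon<w_N\le\alpha^N\omega_0$, so $N\le N_\varepsilon$.

For $k\in I_i$ we have $\|d^k\|^2=b_{k+1}^2-b_k^2$. The monotonicity of $(\varphi_\beta)_+$ and (5) give

$$\sum_{k\in I_i}\varphi_\beta(b_{k+1})_+\|d^k\|^2\le\sum_{k\in I_i}\int_{b_k}^{b_{k+1}}2y\,\varphi_\beta(y)_+\,dy\le2\eta\gamma(\beta,b_{\min}).$$

The corresponding term for the flexible iteration $k_i$ is at most $\eta\beta\alpha^{2i}\omega_0^2/b_{\min}^2$. Hence the positive increments in (6) for $k<K$ add up to at most $H_\varepsilon-\Delta$. It follows that $u(x^k)\le H_\varepsilon$ for $k\le K$ and that $0\le u(x^K)\le H_\varepsilon-\sum_iP_i$. Lemma 1(b) gives the bound on $\|d^k\|$. □

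Next we show that $b_k$ can become large during a cycle only if $P_i$ is large.

**Lemma 4** Let $\xi\in(0,1)$ and $\Theta:=(\beta+\sqrt{2LH_\varepsilon})/\xi$. Then

$$b_{k_{i+1}}\le b_{\max}+\Theta+\frac{P_i}{2\eta(1-\xi)},\qquad i=0,\dots,N.$$

*Proof* For $k\in I_i$, let $e_k:=b_{k+1}-b_k$. Then $0\le e_k\le\|d^k\|\le\sqrt{2LH_\varepsilon}$ and $\|d^k\|^2=e_k(2b_{k+1}-e_k)$. If $b_{k+1}>\Theta$, then

$$-\varphi_\beta(b_{k+1})\|d^k\|^2=2\eta e_k\Big(1-\frac\beta{b_{k+1}}\Big)\Big(1-\frac{e_k}{2b_{k+1}}\Big)\ge2\eta e_k\Big(1-\frac{\beta+e_k}{b_{k+1}}\Big)\ge2\eta(1-\xi)e_k.$$

So the increments $e_k$ with $b_{k+1}>\Theta$ add up to at most $P_i/(2\eta(1-\xi))$. The remaining ones add up to at most $\Theta$. The cycle starts from $b_{k_i+1}\le b_{\max}$, and the claim follows. □

These two lemmas yield an explicit upper bound.

**Theorem 5** *Suppose that A1 holds. For every reset rule, every $\varepsilon>0$ and every $\xi\in(0,1)$, Algorithm 1 satisfies*

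$$T(\varepsilon)\le N_\varepsilon+1+\frac1{\varepsilon^2}\left[\frac{H_\varepsilon}{2\eta(1-\xi)}+\sqrt{\frac2{1-\alpha^2}}\left(b_{\max}+\frac{\beta+\sqrt{2LH_\varepsilon}}\xi\right)\right]^2.\tag{7}$$

*Thus $T(\varepsilon)=\mathcal O(\varepsilon^{-2}\log^2\varepsilon^{-1})$. If $\alpha=0$ or $b_{\min}\ge\eta L/2$, then $T(\varepsilon)=\mathcal O(\varepsilon^{-2})$.*

*Proof* Put $c_N:=1$ and $c_i:=\alpha^{N-1-i}$ for $i<N$. We claim that $\|d^k\|>\varepsilon/c_i$ for all $k\in I_i\setminus\{0\}$. For $i=N$, this holds because $k<T(\varepsilon)$. For $i<N$, the test in (4) fails at $k$, so

$$\|d^k\|>\alpha w_i\ge w_{i+1}\ge w_N/c_i>\varepsilon/c_i.$$

Since $\sum_{k\in I_i}\|d^k\|^2\le b_{k_{i+1}}^2$, we obtain

$$K\le N+1+\varepsilon^{-2}\sum_{i=0}^Nc_i^2b_{k_{i+1}}^2.$$

We have $c_i\le1$ and $\sum_ic_i^2\le2/(1-\alpha^2)$. Lemma 4 and the triangle inequality in $\mathbb R^{N+1}$ therefore give

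$$\Big(\sum_{i=0}^Nc_i^2b_{k_{i+1}}^2\Big)^{1/2}\le\sqrt{\frac2{1-\alpha^2}}\,(b_{\max}+\Theta)+\frac{\sum_iP_i}{2\eta(1-\xi)}.$$

By Lemma 3, $K$ is at most the right side of (7). Since $K\le T(\varepsilon)$ was arbitrary, (7) holds. Finally, $H_\varepsilon=\mathcal O(\log\varepsilon^{-1})$, and $H_\varepsilon$ is independent of $\varepsilon$ if $\alpha=0$ or $b_{\min}\ge\beta$. □

We now show that (7) is asymptotically exact. As in the slow examples of [2, 8], we first prescribe the run and then interpolate. In our run, each cycle raises an objective by almost the amount allowed in Lemma 3. The last cycle then undoes the accumulated increase as slowly as possible. The next lemma supplies the norms $\delta_k$ of the directions and the objective levels $h_k$.

**Lemma 6** Let $\alpha\in(0,1)$, $\Delta,\kappa>0$ and $b_{\min}\le\bar b<a$. Consider recursion (4) with $\|d^k\|$ replaced by $\delta_k$ and with arbitrary reset values $\hat b_k\in[b_{\min},\bar b]$. Put

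$$t_k:=\eta/b_{k+1},\qquad h_0:=\Delta,\qquad h_{k+1}:=h_k+\varphi_a(b_{k+1})\delta_k^2.$$

There is $\bar\delta\in(0,\kappa]$ with the following property. For $w\in(0,\bar\delta]$, let

$$N:=\left\lfloor\frac{\log(\bar\delta/w)}{\log(1/\alpha)}\right\rfloor,\qquad K:=\left\lfloor\frac{\gamma(a,\bar b)^2N^2}{w^2}\right\rfloor.\tag{8}$$

Then one can choose each $\delta_k$, knowing only the history up to $b_k$, so that

$$w\le\delta_k\le\kappa,\qquad0\le\delta_k-\delta_{k+1}\le\kappa t_k\delta_k,\qquad h_k\ge\Delta/2\qquad(0\le k\le K).\tag{9}$$

*Proof* Choose an integer $M\ge1$ with $1-\alpha^{1/M}\le\kappa\eta/(2a)$, and let $C:=\varphi_a(b_{\min})+(M+1)\eta/b_{\min}$. Take $\bar\delta>0$ such that

$$\bar\delta\le\min\{\kappa,\alpha\omega_0\},\qquad M\bar\delta^2\le3a^2,\qquad\frac{C\bar\delta^2}{1-\alpha^2}\le\frac\Delta2.$$

Let $w_i:=\alpha^{i-1-N}w$ for $i=1,\dots,N+1$, so that $w_1\le\bar\delta$ and $w_{N+1}=w$. Set $\delta_0=\delta_1=w_1$. Then iteration $k_1:=1$ is flexible.

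*The first $N$ cycles.* Suppose that $i\le N$ and that $k_i$ is flexible with $\delta_{k_i}=w_i$. Then $b_{k_i+1}\le\bar b<a$. For $k>k_i$, keep $\delta_k=w_i$ as long as $b_k<a$. These iterations are conservative, so there is a first index $r\ge k_i+2$ with $b_r\ge a$. Set

$$\delta_{r+l-1}:=\alpha^{l/M}w_i,\qquad l=1,\dots,M.$$

The next flexible iteration is then $k_{i+1}=r+M-1$, and $\delta_{k_{i+1}}=w_{i+1}$.

In this cycle, $\delta_{k+1}\ne\delta_k$ only for the $M$ indices $k=r-1,\dots,r+M-2$. For these, $b_{k+1}^2\le a^2+Mw_i^2\le4a^2$. Hence $t_k\ge\eta/(2a)$, and the choice of $M$ gives the middle condition in (9). The same $M$ indices are the only ones in $\{k_i,\dots,k_{i+1}-1\}$ at which $h$ can decrease, and each decrease is at most $\eta w_i^2/b_{\min}$.

To estimate the increases, shift the index and use the monotonicity of $(\varphi_a)_+$ together with (5):

$$\sum_{k=k_i+1}^{r-1}\varphi_a(b_{k+1})_+w_i^2\ge\sum_{k=k_i+1}^{r-1}\varphi_a(b_k)_+(b_{k+1}^2-b_k^2)-\varphi_a(b_{\min})w_i^2\ge2\eta\gamma(a,\bar b)-\varphi_a(b_{\min})w_i^2.$$

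Iteration $0$ lowers $h$ by at most $\eta w_1^2/b_{\min}$, and flexible iterations do not lower it. So all decreases and error terms so far add up to at most $C\sum_{i=1}^{N+1}w_i^2\le\Delta/2$. Therefore $h_k\ge\Delta/2$ for $k\le k_{N+1}+1$, and

$$h_{k_{N+1}+1}\ge\Delta/2+2\eta\gamma(a,\bar b)N.$$

*The last cycle.* Set $\delta_k=w$ for all $k>k_{N+1}$. These iterations are conservative. The $l$-th of them has $b_{k+1}\ge w\sqrt l$, so it lowers $h$ by at most $\eta w/\sqrt l$. The first $K$ of them thus lower $h$ by at most $2\eta w\sqrt K\le2\eta\gamma(a,\bar b)N$. This proves (9). □

We can now prove the main result of this section.

**Theorem 7** *Let $L,\Delta>0$ and $\alpha\in(0,1)$. Consider Algorithm 1 with a reset rule whose values never exceed $\bar b$. Let $\mathcal T(\varepsilon)$ be the supremum of $T(\varepsilon)$ over all problems (1) and starting points satisfying A1. Then*

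$$\left(\frac{\gamma(\beta,\bar b)}{\log(1/\alpha)}\right)^2\le\liminf_{\varepsilon\to0}\frac{\varepsilon^2\mathcal T(\varepsilon)}{\log^2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\varepsilon^2\mathcal T(\varepsilon)}{\log^2(1/\varepsilon)}\le\left(\frac{\gamma(\beta,b_{\min})}{\log(1/\alpha)}\right)^2.\tag{10}$$

*The lower estimate already holds for problems with $m=2$, $n=3$, $F_1\ge0$ and $F_1(x^0)=\Delta$. For problems with $m=n=1$, it holds with $\gamma(\beta/2,\bar b)$ in place of $\gamma(\beta,\bar b)$.*

*Proof* We have $H_\varepsilon=2\eta\gamma(\beta,b_{\min})\log(1/\varepsilon)/\log(1/\alpha)+\mathcal O(1)$. The upper estimate follows from (7) by letting $\varepsilon\to0$ and then $\xi\to0$.

*Two objectives.* We may assume $\bar b<\beta$. Fix $\theta\in(0,1/2]$ with $a:=(1-\theta^2)\beta>\bar b$. Write $x=(p,z)\in\mathbb R^2\times\mathbb R$, let $p^\perp$ be the rotation of $p$ by $\pi/2$, and set

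$$F_1(x):=\frac L2\|p\|^2,\qquad r_0:=\sqrt{\Delta/L}.$$

On $U:=\{(p,\delta):\|p\|\ge r_0/2,\ 0\le\delta\le Lr_0/4\}$, define $\zeta:=\delta/(L\|p\|)\le1/2$ and

$$W(p,\delta):=\delta\left(\frac{-\zeta p+\sqrt{1-\theta^2-\zeta^2}\;p^\perp}{\|p\|},\ \theta\right)\in\mathbb R^3.$$

Direct computation gives

$$\|W\|=\delta,\qquad\langle\nabla F_1(x),W\rangle=-\delta^2,\qquad F_1\Big(x+\frac\eta bW\Big)=F_1(x)+\varphi_a(b)\delta^2.\tag{11}$$

The radicand is at least $1/2$ on $U$. Hence $\|\partial_pW\|\le C_0\delta$ and $\|\partial_\delta W\|\le C_0$ there, with $C_0$ depending only on $L$ and $\Delta$. Let $\sigma:=L\theta^2/8$, and choose $\kappa>0$ with

$$\kappa\le Lr_0/4,\qquad\eta\kappa/b_{\min}\le r_0/2,\qquad2C_0\kappa\le\sigma.$$

For small $\varepsilon$, apply Lemma 6 with $w=(1+\theta)\varepsilon$. Take $x^0$ with $F_1(x^0)=\Delta$, and define successively

$$d^k:=W(p^k,\delta_k),\qquad x^{k+1}:=x^k+t_kd^k.$$

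The reset rule is given $\nabla F_1(x^k)$ and $-d^k$ as the two gradients at $x^k$. By (9), (11) and induction, $F_1(x^k)=h_k\ge\Delta/2$ for $k\le K$. Thus $\|p^k\|\ge r_0$, and the construction is well defined.

Since $\|s^k\|=t_k\delta_k\le r_0/2$, every point $p$ of the segment $[p^k,p^{k+1}]$ satisfies $\|p\|\ge r_0/2$. By (9), for $k<K$,

$$\|d^{k+1}-d^k\|\le C_0\delta_k\|s^k\|+C_0(\delta_k-\delta_{k+1})\le\sigma\|s^k\|.$$

Put $g^k:=-d^k$, $f_0:=0$ and $f_{k+1}:=f_k+\langle g^k,s^k\rangle$. For $i<j\le K$, let $l:=\sum_{k=i}^{j-1}\|s^k\|$. The third coordinate gives $\|x^j-x^i\|\ge\theta l$, and any two of $g^i,\dots,g^j$ differ by at most $\sigma l$. The left side of (3) is therefore

$$\Big|\sum_{k=i}^{j-1}\big\langle g^k-\tfrac12(g^i+g^j),s^k\big\rangle\Big|\le\sigma l^2,$$

while the right side is at least $(2\sigma-\sigma^2/(4L))l^2\ge\sigma l^2$. By Lemma 2, there is $F_2$ with $L$-Lipschitz gradient and $\nabla F_2(x^k)=-d^k$ for $k\le K$.

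For $F=(F_1,F_2)$, relations (2) and (11) show that $d_{SD}(x^k)=d^k$. Algorithm 1 therefore generates exactly these iterates, and $T(\varepsilon)>K$. Also, A1 holds because $F_1\ge0$. By (8), the lower limit in (10) is at least

$$\left(\frac{\gamma(a,\bar b)}{(1+\theta)\log(1/\alpha)}\right)^2.$$

Letting $\theta\to0$ gives the lower estimate.

*One objective.* We may assume $\bar b<\beta/2$. Fix $\theta\in(0,1)$ with $a:=(1-\theta)\beta/2>\bar b$. Choose $\kappa\in(0,\theta L]$ with $\kappa^2\max\{\eta/b_{\min},1/(2L)\}\le\Delta/2$. Apply Lemma 6 with $w=(1+\theta)\varepsilon$, set $x^0:=0$ and $x^{k+1}:=x^k+t_k\delta_k$, and give the reset rule $-\delta_k$ as the derivative at $x^k$.

On $[x^k,x^{k+1}]$, $k<K$, define $f'$ as the sum of two functions. The first is the linear interpolant of $-\delta_k$ and $-\delta_{k+1}$, whose slope lies in $[0,\kappa]$ by (9). The second is the nonnegative tent function that vanishes at both endpoints and has slopes $\pm(1-\theta)L$. Set $f'(x)=-\delta_0$ for $x\le0$ and $f'(x)=-\delta_K+L(x-x^K)$ for $x\ge x^K$, and let $f(0)=\Delta$. Then $f'$ is $L$-Lipschitz, $f'(x^k)=-\delta_k$, and

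$$f(x^{k+1})-f(x^k)\ge-t_k\delta_k^2+\frac{(1-\theta)L}4t_k^2\delta_k^2=\varphi_a(b_{k+1})\delta_k^2.$$

Thus $f(x^k)\ge h_k\ge\Delta/2$. Within $[x^k,x^{k+1}]$, the function drops below $f(x^k)$ by at most $\eta\kappa^2/b_{\min}$. Beyond $x^K$, it drops by at most $\kappa^2/(2L)$. Hence $f\ge0$ and A1 holds. Again $T(\varepsilon)>K$, and we conclude as before. □

**Remark 2** For the rule $\hat b_k=b_{\min}$, the two ends of (10) coincide. Hence, when $b_{\min}<\eta L/2$, no bound that covers all reset rules can have a smaller leading term than ours. If $b_{\max}<\eta L/2$, we may take $\bar b=b_{\max}$, and then *every* reset rule has worst-case complexity $\Theta(\varepsilon^{-2}\log^2\varepsilon^{-1})$. As usual in worst-case analysis, the hard problem depends on $\varepsilon$.

### 4.2 Convex case

For $m=1$ and $\alpha=0$, Algorithm 1 is AdaGrad-Norm, which under A2 satisfies $T_u(\varepsilon)=\mathcal O(\varepsilon^{-1})$ for every $b_0$ [12]. The next theorem shows that this fails with two objectives.

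**Theorem 8** *Let $L,D>0$ and $b_0<\eta L/2$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some problem (1) with $m=2$ and $n=3$ and some starting point satisfy A2 and*

$$\min\{T(\varepsilon),T_u(\varepsilon)\}\ge c\,\varepsilon^{-2}$$

*for Algorithm 1 with any $\alpha\in[0,1)$ and any reset rule.*

*Proof* For $a>0$, let $\chi_a$ be the Huber function given by $\chi_a(0)=0$ and $\chi_a'(y)=\max\{-a,\min\{Ly,a\}\}$. It is convex and nonnegative, and $a|y|-a^2/(2L)\le\chi_a(y)\le a|y|$. Fix $\theta\in(0,1]$ with $\beta/b_0\ge1+3\theta$, and set

$$R:=D/10,\qquad\nu:=\max\{2,5/R\}\,\varepsilon,\qquad\sigma:=\nu\sqrt{2/\theta},\qquad\delta:=\sqrt{\sigma^2+\nu^2}.$$

The functions

$$F_1(x):=\chi_\sigma(x_1)-\nu x_2,\qquad F_2(x):=\chi_{(1+\theta)\sigma}(x_1)+\nu x_2+\chi_\nu(x_3)$$

are convex and have $L$-Lipschitz gradients. Let $t_0:=\eta/\sqrt{b_0^2+\delta^2}$ and $x^0:=(t_0\sigma/2,0,R)$. For small $\varepsilon$, we have $Lt_0/2\ge1+2\theta$ and $R\ge\nu/L$.

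We first verify A2. Both $F_1(x^0)$ and $F_2(x^0)$ are nonnegative, and their sum is at most $\nu R+\mathcal O(\varepsilon^2)$. For every $x$,

$$F_1(x)+F_2(x)\ge\nu(|x_1|+|x_3|)-\mathcal O(\varepsilon^2),\qquad\max\{F_1(x),F_2(x)\}\ge\nu|x_2|.$$

So for small $\varepsilon$, the set $\mathcal L(x^0)$ lies in $[-2R,2R]^3$, whose diameter is less than $D$.

Now suppose that $|x_1|\ge(1+\theta)\sigma/L$ and $x_3=R$. Then

$$\langle\nabla F_1(x),\nabla F_2(x)\rangle=(1+\theta)\sigma^2-\nu^2=\delta^2=\|\nabla F_1(x)\|^2.$$

By (2), $d_{SD}(x)=-\nabla F_1(x)=(-\sigma\operatorname{sign}x_1,\nu,0)$, which has norm $\delta>\varepsilon$. Comparing $x$ with $(x_1,\,x_2+\chi_\nu(R)/(2\nu),\,0)$ also gives

$$u(x)\ge\chi_\nu(R)/2\ge\nu R/4>\varepsilon.$$

It remains to show that the iterates stay in this region for long enough. Put $y_k:=(-1)^kx_1^k$, so that $y_0\ge(1+2\theta)\sigma/L$. As long as $y_0,\dots,y_k\ge(1+\theta)\sigma/L$, we have $x_3^{k+1}=R$ and $y_{k+1}=t_k\sigma-y_k$. Thus $y_1=y_0$, and for $k\ge1$,

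$$y_{k+1}=y_{k-1}-(t_{k-1}-t_k)\sigma\ge y_{k-1}-\frac{\sigma\eta\delta^2}{2b_{\min}^3}.$$

Here we used that $b_{k+1}^2\le b_k^2+\delta^2$ in both cases of (4). By induction, $y_k\ge(1+\theta)\sigma/L$ for all $k\le\theta b_{\min}^3/(\beta\delta^2)$. Since $\delta$ is a fixed multiple of $\varepsilon$, the theorem follows. □

**Remark 3** In this example $\max_jF_j\ge0$ and $\max_jF_j(x^0)=\mathcal O(\varepsilon)$. All problem constants in [6, Theorem 15] therefore stay bounded as $\varepsilon\to0$. Consequently, the hypothesis $b_1\ge\eta L$ cannot be deleted from that theorem.

## 5 Iteration-complexity analysis of Algorithm 2

We now show that Algorithm 2 escapes both lower bounds, however its long steps are selected. Note that $\ell_k\le L$, that $\{\tau_k\}$ is nonincreasing, and that $\tau_k\le\eta/b_0$.

In this section, $0=k_0<k_1<\cdots$ are the renewal indices and $w_i:=\|d^{k_i}\|$, so that $w_{i+1}\le\alpha w_i$. Put $v_k:=\tau_k\|d^k\|^2$. Let $q_k:=\|s^k\|^2$ if step $k$ is long, and $q_k:=0$ if it is short. The budget rule and Lemma 1(b) give

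$$L\sum_{k\ge k_i}q_k\le\frac{L\rho^2w_i^2}{1-\alpha^2}\le2Q\,u(x^{k_i}),\qquad Q:=\frac{L^2\rho^2}{1-\alpha^2}.\tag{12}$$

For a long step, Lemma 1(b) and $t_k>\tau_k$ give

$$F_j(x^{k+1})\le F_j(x^k)-v_k+\frac L2q_k\qquad\forall j\in\mathcal J.\tag{13}$$

### 5.1 Nonconvex case

By (12), the total increase caused by long steps is finite. This removes the logarithmic factors.

**Theorem 9** *Suppose that A1 holds, and let*

$$E:=(1+Q)\Delta+\eta^2L\log_+\frac{\eta L}{b_0},\qquad S:=\max\left\{8LE,\ \frac{4E^2}{\eta^2}+\frac{2Eb_0}\eta\right\}.$$

*Then Algorithm 2 satisfies $\sum_k\|d^k\|^2\le S$, and hence $T(\varepsilon)\le S\varepsilon^{-2}$. For each fixed run, $T(\varepsilon)=o(\varepsilon^{-2})$. If the run is infinite, then $d^k\to0$ and every accumulation point of $\{x^k\}$ is Pareto critical.*

*Proof* By Lemma 1, a short step with $\tau_k\le1/L$ satisfies $u(x^{k+1})\le u(x^k)-v_k/2$. A short step with $\tau_k>1/L$ has $b_{k+1}<\eta L$ and satisfies

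$$u(x^{k+1})-u(x^k)+v_k\le\frac{\eta^2L}2\Big(1-\frac{b_k^2}{b_{k+1}^2}\Big)\le\eta^2L\log\frac{b_{k+1}}{b_k}.$$

Since $\{b_k\}$ is increasing, the right sides add up to at most $\eta^2L\log_+(\eta L/b_0)$. Long steps are covered by (12) and (13). Summing over all steps and using $u\ge0$, we obtain $\sum_kv_k\le2E$.

Let $Z:=\sum_{k<K}\|d^k\|^2$ be any partial sum. For $k<K$, we have $1/\tau_k\le\max\{\sqrt{b_0^2+Z}/\eta,4L\}$. Hence

$$Z\le2E\max\Big\{\sqrt{b_0^2+Z}/\eta,\ 4L\Big\}.$$

The inequality $Z\le A\sqrt{b_0^2+Z}$ implies $Z\le A^2+Ab_0$, so $Z\le S$. Next,

$$\varepsilon^2T(\varepsilon)\le\sum_k\min\{\varepsilon^2,\|d^k\|^2\}\le S,$$

and the middle term tends to zero with $\varepsilon$ by dominated convergence. The last assertion follows from summability and the continuity of $\|d_{SD}(\cdot)\|$, which is a consequence of Lemma 1(c). □

**Remark 4** This proof uses the budget only through a bound on $\sum_kq_k$. The theorem therefore remains true if the budget is renewed to $\rho^2\|d^k\|^p$ for any $p>0$. One only replaces $Q\Delta$ in $E$ by $L\rho^2(2L\Delta)^{p/2}/(2(1-\alpha^p))$. For $p<2$, this permits unbounded stepsizes.

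### 5.2 Convex case

Assume A2, and let $S$ be as in Theorem 9 with $\Delta=2LD^2$. Then

$$\tau_k\ge\underline\tau:=1/\max\Big\{\sqrt{b_0^2+S}/\eta,\ 4L\Big\}\qquad\forall k.$$

Define

$$\Lambda:=\max\Big\{1,\frac{4\eta L}{b_0}\Big\}\Big(1+\frac{2\eta L}{b_0}+\frac52Q\Big),\qquad C:=\frac{16\Lambda}{3\alpha^2\underline\tau}.$$

These constants depend only on $L$, $D$ and the parameters. For each renewal, let

$$\phi_i(x):=u(x^{k_i})+\max_{j\in\mathcal J}\{F_j(x)-F_j(x^{k_i})\}.$$

By Lemma 1(a), $\phi_i\ge u\ge0$. The objectives need not decrease along the run. The next lemma shows that everything after a renewal is nevertheless controlled by the merit value at that renewal.

**Lemma 10** Suppose that A2 holds. For every renewal $k_i$ and every iterate $x^r$ with $r\ge k_i$,

$$\phi_i(x^r)+\frac3{16}\sum_{k=k_i}^{r-1}v_k\le\Lambda\,u(x^{k_i}).$$

*Proof* Let $V_k:=\phi_i(x^k)+v_k$ and $\pi_k:=\max\{1,4\tau_k\ell_{k+1}\}$. We claim that

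$$V_{k+1}+\frac3{16}v_k\le\pi_kV_k+\frac54Lq_k.\tag{14}$$

Suppose first that step $k$ is short, so that $\|s^k\|^2=\tau_kv_k$. By convexity and (2),

$$F_j(x^{k+1})-F_j(x^k)\le\langle\nabla F_j(x^{k+1}),s^k\rangle\le-v_k+\ell_{k+1}\|s^k\|^2\le\Big(\frac{\pi_k}4-1\Big)v_k.$$

Lemma 1(c) gives $\|d^{k+1}\|\le(1+\pi_k/4)\|d^k\|$. Moreover, $\tau_{k+1}\le\tau_k/\pi_k$, because $\tau_{k+1}\le\tau_k$ and $4\tau_{k+1}\ell_{k+1}\le1$. Therefore

$$V_{k+1}-\phi_i(x^k)\le\Big[\frac{\pi_k}4-1+\frac{(1+\pi_k/4)^2}{\pi_k}\Big]v_k=\Big[\frac{5\pi_k}{16}+\frac1{\pi_k}-\frac12\Big]v_k\le\Big(\pi_k-\frac3{16}\Big)v_k,$$

where the last inequality uses $\pi_k\ge1$. Since $\phi_i\ge0$, this gives (14).

Suppose now that step $k$ is long. By Lemma 1(c),

$$v_{k+1}\le\tau_{k+1}\big(\|d^k\|+\ell_{k+1}\|s^k\|\big)^2\le\frac32v_k+3\tau_{k+1}\ell_{k+1}^2q_k\le\frac32v_k+\frac34Lq_k.$$

Together with (13), this yields $V_{k+1}\le V_k-\frac12v_k+\frac54Lq_k$, and (14) follows.

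Let $B_k:=\max\{b_0/\eta,4\ell_k\}$. Since $\tau_k\le1/B_k$, we have $\pi_k\le B_{k+1}/B_k$. Every product of consecutive factors $\pi_k$ is thus at most $\Gamma:=\max\{1,4\eta L/b_0\}$. Iterating (14), we find

$$V_r+\frac3{16}\sum_{k=k_i}^{r-1}v_k\le\Gamma\Big(V_{k_i}+\frac54L\sum_{k\ge k_i}q_k\Big).$$

By Lemma 1(b), $V_{k_i}\le(1+2\eta L/b_0)u(x^{k_i})$. Inequality (12) completes the proof. □

We now count the iterations between renewals, as one does for restart schemes [15].

**Theorem 11** *Suppose that A2 holds. For every choice of its parameters, Algorithm 2 satisfies*

$$T(\varepsilon)\le\frac{C\Lambda D}{(1-\alpha)\varepsilon}\qquad\text{and}\qquad u(x^k)\le\frac{C\Lambda^3D^2}{(1-\alpha)(k+1)}$$

*for all $\varepsilon>0$ and all iterates $x^k$. In particular, $T_u(\varepsilon)=\mathcal O(\varepsilon^{-1})$. If, in addition, every $F_j$ is $\mu$-strongly convex, then*

$$\frac{\|d^k\|^2}{2L}\le u(x^k)\le\frac{\Lambda\|d^0\|^2}{2\mu\alpha^2}\,\alpha^{4\mu(k+1)/C}.$$

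*Proof* We first bound the level sets. The function $\phi_0$ is convex, and its infimum is $0$ by the definition of $u$. Its sublevel set $\{\phi_0\le u(x^0)\}$ is the compact set $\mathcal L(x^0)$, so the infimum is attained at some point $\bar z$. If $y\in\mathcal L(x^k)$, then $\phi_0(y)\le\phi_0(x^k)\le\Lambda u(x^0)$ by Lemma 10. By convexity, $\bar z+(y-\bar z)/\Lambda\in\mathcal L(x^0)$. Hence $\operatorname{diam}\mathcal L(x^k)\le\Lambda D$, and Lemma 1(d) gives

$$u(x^k)\le\Lambda D\|d^k\|.\tag{15}$$

In particular, the bounds on $u(x^k)$ are trivial if the method stops at $x^k$.

Let cycle $i$ consist of the steps taken from $k_i$ until the next renewal or termination, and let $n_i$ be their number. Each of them has $\|d^k\|>\alpha w_i$, and hence $v_k\ge\underline\tau\alpha^2w_i^2$. Lemma 10 and (15) yield

$$n_i\le\frac{C\,u(x^{k_i})}{w_i^2}\le\frac{C\Lambda D}{w_i}.\tag{16}$$

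Let $k$ belong to cycle $i$. Since $w_i\le\alpha^{i-l}w_l$ for $l\le i$,

$$k+1\le\sum_{l=0}^in_l\le\frac{C\Lambda D}{(1-\alpha)w_i}.\tag{17}$$

If $k<T(\varepsilon)$, then $w_i>\varepsilon$, so (17) gives the bound on $T(\varepsilon)$. Lemma 10 and (15) also give $u(x^k)\le\Lambda u(x^{k_i})\le\Lambda^2Dw_i$. Combined with (17), this is the bound on $u(x^k)$.

In the strongly convex case, $u(x^{k_i})\le w_i^2/(2\mu)$ by Lemma 1(d). The first inequality in (16) then gives $n_i\le C/(2\mu)$ for all $i$. Hence $i\ge2\mu(k+1)/C-1$ whenever $k$ belongs to cycle $i$. The claim follows from Lemma 1(b) and

$$u(x^k)\le\frac{\Lambda w_i^2}{2\mu}\le\frac{\Lambda\|d^0\|^2}{2\mu}\,\alpha^{2i}.\qquad\square$$

## 6 Conclusion

For objectives with $L$-Lipschitz gradients and a bounded initial merit value, flexible AMG has complexity $\mathcal O(\varepsilon^{-2}\log^2\varepsilon^{-1})$. When resets above the stepsize $2/L$ are allowed, this order and our leading constant are exact for the worst reset rule. On convex problems with a bounded initial level set, the choice $\eta/b_0>2/L$ can force either variant to take $\Omega(\varepsilon^{-2})$ iterations. The budgeted method keeps the possibility of increasing the stepsize, and attains $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-1})$ in these two settings for all parameter values.

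We do not claim that its constants depend optimally on $L$, $\Delta$ or $D$. For convex problems, methods with momentum have a faster merit rate when $L$ or a line search is available [16]. Our results are theoretical, and the practical choice of long steps remains to be tested numerically.
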